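# A Short Proof of the Helpful Reporting Theorem for Opinion Polls

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A poll about a hypothetical event cannot check its answers against an outcome. Jurca and Faltings proposed paying for an answer that matches a peer's, in inverse proportion to its published frequency. Their main theorem says that this payment makes *helpful reporting* an equilibrium, provided the agents share a prior under which each answer is its own best predictor. We prove the theorem, under the same hypotheses and with a strict equilibrium, from one use of Bayes' rule and no estimates. We also give a short, complete proof that the strategy we use drives the poll almost surely to the true distribution of opinions. This second proof allows arbitrary positive tolerances for honest reporting. It assumes that the true distribution lies in the support of the prior and that each round is a vanishing fraction of the poll so far. Both results apply to a single strategy when the condition on the prior survives updating, as it does for Dirichlet priors.

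## 1. INTRODUCTION

Online polls often ask about things that nobody will be able to check, such as the effect of a policy that is never adopted. A reward for such an answer can be based only on the other answers. The peer prediction method of Miller, Resnick and Zeckhauser [7] makes honesty an equilibrium in this way, but its designer has to know what the participants believe. Prelec's Bayesian Truth Serum [8] avoids that requirement by asking each participant for a forecast of the poll as well.

Jurca and Faltings take another route, first for two answers [5] and then for any number [6]. They publish the running result and accept some lies. Agents must be honest when the published result is near their common expectation, and must avoid answers whose published share is too large. They call this behavior *helpful*. The main theorem of [6], its Theorem 4, gives a payment that supports helpful reporting in equilibrium and does not depend on the prior. Its Theorem 3 says that a helpful strategy can bring the poll to the true distribution.

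The payment is now known as the Peer Truth Serum [2, 1]. Faltings, Jurca and Radanovic [1] study it for agents who may update their beliefs in different ways. Their convergence result assumes that beliefs are *informed*: either close to the published result or, answer by answer, on the same side of it as the truth. Radanovic and Faltings [9] change the mechanism and tune the payment with a bandit algorithm. Their agents are honest when honesty is a strict equilibrium and otherwise use only some of the answers. The strategy below has a similar form.

This paper simplifies the analysis in the original model of [6], in two ways.

First, we prove convergence from one inequality applied to every round alike (Section 4.1). We assume that the prior has the truth in its support and that each round is a vanishing fraction of the poll so far. The argument adapts a device from adaptive sampling, used for example in the tracking lemmas of Garivier and Kaufmann [4]: bound every frequency from above, then use the fact that frequencies sum to one. We also need the consistency of Bayesian updating, a classical fact [3] whose short proof we include.

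Second, we prove the main theorem under its original hypotheses, with no calculation of tolerances (Section 4.2). We examine only the point where the published result equals the agents' expectation. The Bayes identity used there also ends the proof in [6], and truthfulness at that point is well known [1]. Our contribution to this part is to remove the estimates that surround it. Section 6 compares the arguments step by step. No proof below relies on a result from the cited papers.

## 2. THE SETTING

A principal asks a question with a finite set $A$ of $N\ge2$ answers. Let $\Delta$ be the set of probability vectors on $A$ with positive entries. Each agent holds a private opinion in $A$. Opinions are independent draws from an unknown *population profile* $\omega\in\Delta$.

The agents share a belief $\pi$ about the profile. It is a probability measure on $\Delta$, unknown to the principal. It determines the probability of opinion $a$, and the probability that a holder of opinion $a$ assigns to a peer holding $b$:

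$$
p_a=\int\theta_a\,d\pi(\theta),\qquad
\Pr[b\mid a]=\frac1{p_a}\int\theta_a\theta_b\,d\pi(\theta).
$$

The hypothesis of the main theorem in [6] is

$$
\Pr[a\mid a]>\Pr[a\mid b]\qquad\text{for all }a\ne b. \tag{1}
$$

Every Dirichlet belief satisfies it. With parameters $\alpha_a$ summing to $\alpha_0$, the two sides are $(\alpha_a+1)/(\alpha_0+1)$ and $\alpha_a/(\alpha_0+1)$.

The poll runs in rounds. In round $t$, a fixed number $m_t\ge2$ of new agents each submit one answer. The principal adds these answers to a histogram $R^t$, which starts from positive counts $R^0$, and publishes it. Write $n_t=\sum_aR^t_a$, and call $r^t=R^t/n_t$ the *public statistic*. When discussing a single round, we write $r$ and $\pi$ for the statistic and the belief at its start.

An agent who reports $b$ receives $\tau(b,b',r)$, where $b'$ is the report of a peer in the same round. For given $r$ and $\pi$, a *strategy* is a map $s:A\to A$ from opinions to reports. A *best response* to $s$ is a strategy that maximizes the expected payment, for each opinion, when the peer uses $s$. A strategy is a *strict Bayesian Nash equilibrium* (strict BNE) if it is the only best response to itself.

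## 3. TRUTHFUL REPORTING

We first recall why some lying must be allowed. The result and the idea of its proof are from [6, Theorem 1]. Neither is needed later.

**Theorem 1.** *At any given $r$, no payment function makes truthful reporting a strict BNE for all beliefs satisfying (1).*

*Proof.* Take $a\ne b$ and the two Dirichlet beliefs with densities proportional to $\theta_a$ and to $\theta_b$. Opinion $b$ under the first belief and opinion $a$ under the second give the same posterior, proportional to $\theta_a\theta_b$. Against a truthful peer these two agents rank the reports identically, so they cannot both strictly prefer their own opinion. ∎

## 4. HELPFUL REPORTING

Given tolerances $\varepsilon_1,\varepsilon_2>0$, call the statistic $r$ *close* if

$$
p_a-\varepsilon_2<r_a<p_a+\varepsilon_1\qquad\text{for all }a.
$$

**Definition 1** ([6]). A strategy is *helpful* if

- **(H1)** it never reports an answer $a$ with $r_a>p_a+\varepsilon_1$, and
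- **(H2)** it is truthful whenever $r$ is close.

Fix an order on $A$. We use one strategy throughout.

> **The strategy $s^*$.** If $r$ is close, report your opinion. Otherwise report the first answer $x$ with $r_x\le p_x$.

Such an $x$ exists because $r$ and $p$ have the same sum. The strategy is helpful for all tolerances: (H1) forbids nothing when $r$ is close, and it never forbids $x$. In particular, helpful strategies exist, which is Theorem 2 of [6]. We call the two kinds of round *truthful* and *pooling*.

### 4.1 Convergence

Suppose the agents follow $s^*$, starting from a prior $\pi$. They can tell the kind of each round from the public history. A pooling round reveals nothing about $\omega$, while a truthful round reveals how many of its agents hold each opinion. Let $T^t$ be the histogram of the reports made in truthful rounds up to round $t$, and let $k_t$ be their number. The common belief after round $t$ is then

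$$
d\pi^t(\theta)\ \propto\ \prod_a\theta_a^{T^t_a}\,d\pi(\theta).
$$

Denote its mean by $p^t$. As usual, $\omega$ is in the *support* of $\pi$ if all its neighborhoods have positive probability.

**Lemma 1.** *If $\omega\in\Delta$ is in the support of $\pi$, $k_t\to\infty$ and $T^t/k_t\to\omega$, then $p^t\to\omega$.*

*Proof.* On the closed simplex put $L_f(\theta)=\prod_a\theta_a^{f_a}$. The weighted AM–GM inequality gives $L_\omega(\theta)/L_\omega(\omega)\le\sum_a\theta_a=1$, with equality only at $\theta=\omega$. So for any open neighborhood $V$ of $\omega$, compactness gives a neighborhood $U$ of $\omega$ and positive numbers $u,v$ with

$$
\sup_{V^c}L_\omega<u<v<\inf_UL_\omega .
$$

Since $\omega$ has positive entries, $L_f\to L_\omega$ uniformly as $f\to\omega$. The same inequalities therefore hold for $L_f$ when $f=T^t/k_t$ and $t$ is large. The likelihood is $L_f^{k_t}$, so $\pi^t(V^c)\le(u/v)^{k_t}/\pi(U)\to0$. As $V$ was arbitrary, $p^t\to\omega$. ∎

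**Theorem 2.** *Suppose $\omega$ is in the support of the prior and $m_t/n_t\to0$, as holds for rounds of bounded size. Let $\varepsilon_1,\varepsilon_2$ be any positive functions of the current belief, possibly constant. If the agents follow $s^*$, then $r^t\to\omega$ almost surely.*

*Proof.* The kind of a round is settled before its opinions are drawn. We may therefore draw one independent sequence from $\omega$ in advance and deal it out, in order, to the agents of the truthful rounds. Almost surely its empirical frequencies tend to $\omega$. Fix such a sequence.

If there are infinitely many truthful rounds, put $q=\omega$. Otherwise $p^t$ is eventually constant, and we let $q$ be its final value. Either way,

$$
p^t\to q\qquad\text{and}\qquad T^t=k_tq+o(n_t). \tag{2}
$$

In the first case this follows from $T^t/k_t\to\omega$ and Lemma 1. In the second, $T^t$ and $k_t$ are bounded.

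Fix an answer $a$ and consider its surplus outside the truthful rounds:

$$
D_t=(R^t_a-T^t_a)-q_a(n_t-k_t)=n_t(r^t_a-q_a)+o(n_t).
$$

It can increase only in a round that pools on $a$. In such a round $r^{t-1}_a\le p^{t-1}_a$, so

$$
r^t_a\le p^{t-1}_a+m_t/n_t=q_a+o(1).
$$

Hence for each $\delta>0$ there is a $t_0$ such that

$$
D_t\le\max(D_{t-1},\,\delta n_t)\qquad\text{for all }t>t_0. \tag{3}
$$

Since $n_t$ increases, induction gives $D_t\le\max(D_{t_0},\delta n_t)$. Dividing by $n_t$ and letting $\delta\to0$ gives $\limsup_t r^t_a\le q_a$. This holds for every $a$, and both vectors sum to one, so $r^t\to q$.

If there were only finitely many truthful rounds, the belief and the tolerances would eventually be constant, with $p^t=q$. Then $r^t\to q$ would make all late rounds truthful, a contradiction. So $q=\omega$. ∎

Theorem 3 of [6] is stated for every prior and profile, but it leaves the tolerances free and does not require an equilibrium. In that form it needs neither of our two assumptions. With $\varepsilon_1=\varepsilon_2=1$, every round of $s^*$ is truthful and the law of large numbers applies. Theorem 2 also covers the small tolerances that an equilibrium requires.

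### 4.2 Helpful payment mechanisms

The payment of Jurca and Faltings is

$$
\tau(b,b',r)=\begin{cases}1/r_b&\text{if }b=b',\\ 0&\text{otherwise.}\end{cases} \tag{4}
$$

We now prove their main theorem [6, Theorem 4]. The proof does not use Section 4.1 or its assumptions.

**Theorem 3 (main theorem).** *For every belief satisfying (1) there is an $\varepsilon>0$ such that, under payment (4), for all $\varepsilon_1,\varepsilon_2\in(0,\varepsilon]$ and all $r\in\Delta$:*

1. *the helpful strategy $s^*$ is a strict BNE;*
2. *every best response to a helpful strategy is helpful.*

*Proof.* Against a truthful peer, an agent with opinion $a$ expects $\Pr[b\mid a]/r_b$ for reporting $b$. At $r=p$, Bayes' rule turns this into

$$
\frac{\Pr[b\mid a]}{p_b}=\frac{\Pr[a\mid b]}{p_a},
$$

which by (1) is largest only at $b=a$. These finitely many strict inequalities persist whenever $\|r-p\|_\infty<\varepsilon$, for some $\varepsilon>0$. So when $r$ is close, truth is the only best response to truth. This gives both claims for close $r$.

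For any other $r$, note that an answer the peer never gives earns zero, while some answer has positive expected payment. A best response therefore uses only answers that the peer uses. So it inherits (H1), and a constant report is the only best response to itself. ∎

Because Theorem 2 accepts any tolerances, we can give it those of Theorem 3.

**Corollary 1.** *Assume the hypotheses of Theorem 2, and suppose that (1) holds for the prior and for all its updates on finitely many opinions. Then some helpful strategy is a strict BNE of (4) in every round and makes $r^t\to\omega$ almost surely. In particular, this holds for every Dirichlet prior and every $\omega\in\Delta$ when the rounds have bounded size.*

*Proof.* Use $s^*$ with both tolerances equal to the $\varepsilon$ that Theorem 3 gives for the current belief, and apply Theorem 2. Dirichlet priors have full support, and their updates are again Dirichlet. ∎

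## 5. NUMERICAL EXAMPLE

The proofs need no formula for $\varepsilon$, but an example does. As in the calculation of [6], a holder of opinion $a$ who faces a truthful peer prefers $a$ to $b$ exactly when

$$
\Pr[a\mid a]\,r_b-\Pr[b\mid a]\,r_a>0 .
$$

The left side differs from its value at $p$ by at most $\|r-p\|_\infty$. We may therefore take

$$
\varepsilon=\min_{a\ne b}\ p_b\bigl(\Pr[a\mid a]-\Pr[a\mid b]\bigr).
$$

Consider the example of [6], with answers $a,b,c$, a Dirichlet prior with parameters $(2,2,1)$, and $R^0=(1,1,1)$. Then $p=(0.4,0.4,0.2)$, and we take $\varepsilon_1=\varepsilon_2=\varepsilon=1/30$. With two agents per round, $s^*$ plays as follows.

| Round | Histogram before the round | Report |
|---|---|---|
| 1 | (1, 1, 1) | $a$ |
| 2 | (3, 1, 1) | $b$ |
| 3 | (3, 3, 1) | $c$ |
| 4 | (3, 3, 3) | $a$ |
| 5 | (5, 3, 3) | $b$ |
| 6 | (5, 5, 3) | own opinion |

In round 6 we have $\|r-p\|_\infty=2/65<1/30$. A holder of opinion $c$ expects $13/9$ for the truth and $13/15$ for either lie.

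## 6. DISCUSSION

**What is simpler.** The proof of the main theorem in [6] bounds the truthful payment from below and the dishonest payment from above. It then cross-multiplies, substitutes $\varepsilon_2=(N-1)\varepsilon_1$, solves for $\varepsilon_1$, and uses Bayes' rule to show that the resulting bound is positive. Applying Bayes' rule first, at $r=p$, makes the other steps unnecessary. The relation between the tolerances comes from the convergence argument of [6], and Theorem 2 has no need of it.

That equilibrium proof was already fairly short, and the larger gain is in convergence. The argument in [6] follows alternating phases of correction and honesty, and estimates the progress made in each corrective round. Inequality (3) replaces this analysis. It shows both that honesty recurs and that the public statistic converges.

It also lets the tolerances change with the belief, which matters in equilibrium. For a Dirichlet belief, truth is a strict BNE only if $r_a/r_b<(\alpha_a+1)/\alpha_b$ for all $a\ne b$. This region shrinks as the parameters grow.

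**Why a strategy has to be chosen.** The main theorem cannot mean that every helpful strategy is an equilibrium. Take the prior of Section 5 and $r=(0.69,0.30,0.01)$. If $r$ is close, truthful reporting is helpful. If it is not, the strategy $a,b\mapsto b$, $c\mapsto c$ is helpful. In both cases a holder of opinion $a$ gains by reporting $c$.

Nor does every helpful strategy converge to the truth. Let $p=(\frac13-\varepsilon_1,\frac13-\varepsilon_1,\frac13+2\varepsilon_1)$ with $\varepsilon_1<\frac13$. Start from $R^0=(1,2,1)$, and let pairs of agents report $a,c,b$ cyclically. The histograms are $(1,2,1)$, $(3,2,1)$ and $(3,2,3)$, plus multiples of $(2,2,2)$. The reported answer always has frequency below $\frac13$, so (H1) holds. One of $r_a,r_b$ always exceeds $\frac13$, so (H2) never applies, and no opinion is ever revealed. Thus the frequencies can fall below their thresholds in turn without ever doing so together, a possibility that the argument in [6] passes over. The strategy $s^*$ avoids it by requiring $r_x\le p_x$.

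**Limitations.** With small tolerances, convergence needs some link between the prior and the truth. Suppose the prior is concentrated on $\theta_a\le0.5$, the rounds have bounded size, and $\varepsilon_1\le0.1$ throughout. Then (H1) forces $\limsup_t r^t_a\le0.6$, whatever $\omega$ is. For general priors, Corollary 1 assumes (1) for the later beliefs and does not derive it from the initial one. Finally, as in [6], the mechanism has other equilibria, including uninformative ones, and we make no claim about which one agents will select.

## 7. CONCLUSION

Under condition (1), the helpful reporting theorem follows from two observations. Honesty is a strict equilibrium when the poll matches the agents' expectation, and hence also nearby. Everywhere else, it is enough that an answer nobody gives earns nothing. If agents then pool on an answer that is not over-represented, a single upper bound shows that the poll converges to the truth, provided the prior has the truth in its support and each round is a vanishing fraction of the poll so far.
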